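# A Phase Transition for Optimal Shrinkage of Large Covariance Matrices Toward a Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the identity target, the standard benchmark for a shrinkage estimator is the best rotation-equivariant estimator. For a general target $\Sigma_0$, its counterpart is the best estimator that is equivariant under the rotations fixing $\Sigma_0$. We study when this oracle can be attained in Frobenius risk. The data are Gaussian, $p/n\to c\in(0,\infty)$, the spectra are bounded away from zero and infinity, and the population eigenvectors are Haar distributed after whitening by $\Sigma_0$. Let $\Sigma_0$ have $K$ eigenspaces of dimension proportional to $p$, and let $\chi^2$ be the variance of the Ledoit–Péché overlap kernel. If $(K-1)\chi^2>1$, no estimator attains the oracle. If $(K-1)\chi^2\le1$ and the whitened spectrum satisfies a small-dispersion condition, a shrinkage estimator attains it. For the inverse Wishart spectrum and every sufficiently large fixed $K$, the optimal linear shrinkage estimator of Bodnar, Gupta and Parolya therefore attains the oracle if and only if its limiting intensity is at most $1/K$.

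## 1. Introduction

When the dimension $p$ and the sample size $n$ are comparable, the sample covariance matrix $S_n$ is inconsistent, and shrinkage is the usual remedy. Ledoit and Wolf (2004) shrink $S_n$ linearly toward the identity. Bodnar, Gupta and Parolya (2014) allow an arbitrary target $\Sigma_0$, which expresses prior knowledge. Their optimal linear shrinkage estimator (OLSE) asymptotically minimizes the Frobenius loss among the matrices $\alpha S_n+\beta\Sigma_0$.

For the identity target, the restriction to linear rules has since been removed. Building on Ledoit and Péché (2011), Ledoit and Wolf (2012, 2020) constructed nonlinear estimators that mimic the best rotation-equivariant estimator, an oracle that depends on the unknown covariance matrix. Donoho, Gavish and Johnstone (2018) proved optimality among equivariant procedures in the spiked model. The same benchmark underlies Bun et al. (2016) and Bodnar, Derumigny and Parolya (2026). For general targets, the guarantees known to us concern prescribed families of estimators (see, e.g., Bartz, Höhne and Müller (2014), Thornton (2026)).

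A rule that uses only the data and $\Sigma_0$, and does not depend on the choice of orthonormal coordinates, is equivariant under the group $G$ of orthogonal matrices that commute with $\Sigma_0$. The best $G$-equivariant estimator is thus the natural benchmark for shrinkage toward $\Sigma_0$. Can it be attained, and does linear shrinkage ever attain it?

We show that there is a phase transition. It is governed by the number $K$ of large eigenspaces of the target, regardless of their relative sizes, and by an explicit measure $\chi^2$ of the dependence between sample and population eigenvectors. For Gaussian data with bounded spectra and Haar distributed whitened eigenvectors, we prove the following.

- If $(K-1)\chi^2>1$, every estimator has a non-vanishing regret against the oracle, even if it knows the whitened population spectrum (Theorem 3.1).
- If $(K-1)\chi^2\le1$ and that spectrum has small dispersion in the sense of (A4) below, nonlinear shrinkage in whitened coordinates has vanishing regret (Theorem 3.2).
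- For the inverse Wishart spectrum the threshold is $K\alpha=1$, where $\alpha$ is the limiting OLSE intensity. Above it, no estimator attains the oracle. At or below it the OLSE does, provided that $K$ is large or $\alpha$ is small (Theorem 4.1).

In particular, the uniform oracle guarantee sought for the identity target is impossible for every well-conditioned target whose largest eigenspace misses a fixed fraction of the dimensions (Corollary 4.1).

Several ideas in the proofs come from elsewhere. The threshold is of the type found by Kesten and Stigum (1966), and a similar count of trace words gives the Hagedorn transition of Aharony et al. (2004). Ding and Li (2022) amplify a weak alignment to match matrices under permutations. We remove an artificial initial alignment by a PAC-Bayesian argument (Catoni (2007)). The converse uses the conditioned second moment method (Perry, Wein and Bandeira (2020)) and the Schwinger–Dyson method of Collins, Guionnet and Maurel-Segala (2009).

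Section 2 introduces the model and the overlap kernel. Section 3 describes the oracle and states the main theorems. Section 4 treats the bona fide linear shrinkage estimator, and Section 5 is a summary. The proofs of the theorems are in the Appendix.

## 2. Preliminary results and assumptions

The following notation is used.

- For a $p\times p$ matrix $A$, $\tau(A)=p^{-1}\operatorname{tr}A$ and $\|A\|_2^2=\tau(A^\top A)$. The spectral and Frobenius norms are $\|A\|$ and $\|A\|_F$.
- $Y_n$ is the $p\times n$ data matrix, $\Sigma_n$ is the covariance matrix of its columns, and $S_n=n^{-1}Y_nY_n^\top$.
- $G=\{O\in O(p):O\Sigma_0O^\top=\Sigma_0\}$, and $[\Sigma]_G=\{O\Sigma O^\top:O\in G\}$ is the orbit of $\Sigma$.

The first three assumptions are in force throughout. The fourth is needed only for attainability.

**(A1)** $Y_n=\Sigma_n^{1/2}X_n$, where $X_n$ has i.i.d. $N(0,1)$ entries, and $p/n\to c\in(0,\infty)$.

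**(A2)** The target $\Sigma_0=\Sigma_{0,n}$ is known, nonrandom and symmetric. Its eigenvalues lie in a fixed compact subset of $(0,\infty)$.

**(A3)** $\Sigma_n=\Sigma_0^{1/2}UDU^\top\Sigma_0^{1/2}$, where $U$ is Haar distributed on $O(p)$ and independent of $X_n$. The matrix $D=\operatorname{diag}(t_1,\dots,t_p)$ is nonrandom, with entries in a fixed compact subset of $(0,\infty)$. Their empirical distribution converges to a law $H$ with mean $1$ and variance $\sigma^2>0$.

**(A4)** All $t_j$ lie in $[1-r,1+r]$ and $r^3\le\varepsilon_c\sigma^2$, where $\varepsilon_c\in(0,1/2]$ is the constant of Theorem 3.2.

Assumption (A3) says that the target is right on average and that its error has no preferred direction in whitened coordinates. The unit mean only fixes the scale of the target. Assumption (A4) holds for every fixed shape of $H$ once $\Sigma_n$ is close enough to $\Sigma_0$. The required distance does not shrink with $n$.

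Let $(\lambda_i,v_i)$ be the eigenvalues and orthonormal eigenvectors of the whitened sample covariance matrix $\Sigma_0^{-1/2}S_n\Sigma_0^{-1/2}$, and let $u_j$ be the columns of $U$. The empirical distribution of the $\lambda_i$ converges almost surely to the Marchenko–Pastur transform $F$ of $H$ (see Bai and Silverstein (2010)). By asymptotic freeness, the measures
$$p^{-1}\sum_{i,j}(v_i^\top u_j)^2\,\delta_{(\lambda_i,t_j)}$$
converge to a nonrandom probability measure $\omega$ with marginals $F$ and $H$.

**Theorem 2.1 [Ledoit and Péché (2011)].** *Let $c\ne1$. Then $\omega$ has a density with respect to $F\otimes H$, given by*
$$\Theta(\lambda,t)=\frac{c\lambda t}{|t(1-c-c\lambda\breve m_F(\lambda))-\lambda|^2},\qquad\lambda>0,$$
*where $\breve m_F$ is the boundary value of the Stieltjes transform of $F$. If $c>1$, then $\Theta(0,t)=c/\{(c-1)(1+t\underline m(0))\}$, where $\underline m$ is the Stieltjes transform of $cF+(1-c)\delta_0$.*

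Let $(g_i)_{i\ge0}$ and $(f_j)_{j\ge0}$ be the orthonormal polynomials of $F$ and $H$. The second family is finite if $H$ has finite support. For every $c$, put
$$\theta_{ij}=\int g_i(\lambda)f_j(t)\,d\omega,\qquad \chi^2=\sum_{i,j\ge1}\theta_{ij}^2,\qquad d(\lambda)=\int t\,\omega(dt\mid\lambda).\tag{2.1}$$
By Parseval's identity, $\chi^2=\iint(\Theta-1)^2\,dF\,dH$ whenever the density exists. The function $d$ is the limiting nonlinear shrinkage function of Ledoit and Wolf. Since $F$ has variance $\sigma^2+c$ and the covariance under $\omega$ is $\sigma^2$,
$$\chi^2\ \ge\ \theta_{11}^2=\alpha:=\frac{\sigma^2}{\sigma^2+c}.\tag{2.2}$$

## 3. The equivariant oracle and the phase transition

The risk of an estimator at a fixed $\Sigma$ is $R(\widehat\Sigma,\Sigma)=E_\Sigma\|\widehat\Sigma-\Sigma\|_2^2$. The estimator is $G$-equivariant if $\widehat\Sigma(OY)=O\widehat\Sigma(Y)O^\top$ for all $O\in G$. The *oracle risk* and the *regret* are
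$$R_G(\Sigma)=\inf_{\widehat\Sigma\ G\text{-equivariant}}R(\widehat\Sigma,\Sigma),\qquad \operatorname{Reg}_n(\widehat\Sigma)=E\{R(\widehat\Sigma,\Sigma_n)-R_G(\Sigma_n)\},$$
where the last expectation is over $U$.

An equivariant estimator has constant risk on each orbit, and the posterior mean for the uniform prior on an orbit is equivariant. Hence the oracle is $E(\Sigma_n\mid Y_n,[\Sigma_n]_G)$, and every estimator satisfies
$$\operatorname{Reg}_n(\widehat\Sigma)=E\big\|E(\Sigma_n\mid Y_n,[\Sigma_n]_G)-E(\Sigma_n\mid Y_n)\big\|_2^2+E\big\|\widehat\Sigma-E(\Sigma_n\mid Y_n)\big\|_2^2.\tag{3.1}$$
For a scalar target the first term is zero. In general, the oracle holds a copy of $\Sigma_n$ in which each eigenspace of the target has been rotated by an unknown matrix. The question is whether the data allow it to undo part of these rotations.

**Theorem 3.1.** *Assume (A1)–(A3). Let $\mathbb R^p=V_1\oplus\dots\oplus V_K$, where $K$ is fixed, each $V_a$ is a sum of eigenspaces of $\Sigma_0$, and $\liminf_n\dim V_a/p>0$. If $(K-1)\chi^2>1$, then*
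$$\liminf_{n\to\infty}\ \inf_{\widehat\Sigma}\ \operatorname{Reg}_n(\widehat\Sigma)>0 .$$
*The infimum is over all estimators, which may depend on $D$ and $\Sigma_0$.*

The worst-case regret is at least the average regret, so Theorem 3.1 is also a minimax lower bound. By (2.2), it applies to every spectrum with $(K-1)\alpha>1$. The next theorem shows that the condition is exact under (A4).

**Theorem 3.2.** *For each $c$ there is $\varepsilon_c\in(0,1/2]$ with the following property. Assume (A1)–(A4), let $\Sigma_0$ have at most $K$ distinct eigenvalues, with $K$ fixed, and let $(K-1)\chi^2\le1$. Then $d$ has a Lipschitz version, and for every such version the estimator*
$$\widehat\Sigma_d=\Sigma_0^{1/2}\,d\big(\Sigma_0^{-1/2}S_n\Sigma_0^{-1/2}\big)\,\Sigma_0^{1/2}$$
*satisfies $\operatorname{Reg}_n(\widehat\Sigma_d)\to0$. Moreover, $R(\widehat\Sigma_d,\Sigma_n)-R_G(\Sigma_n)\to0$ in probability.*

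The last assertion is pointwise in $\Sigma_n$. Outside a set of matrices $U$ of vanishing Haar measure, no equivariant estimator improves on $\widehat\Sigma_d$ by a fixed amount, even if it is tuned to the true $\Sigma_n$. Both proofs are given in the Appendix.

**Corollary 3.1.** *Assume (A1)–(A3).*

*(a) Suppose that (A4) holds and that $\Sigma_0$ has exactly $K$ eigenspaces, each of dimension proportional to $p$. Then an estimator with vanishing regret exists if and only if $K\le1+1/\chi^2$.*

*(b) If the largest multiplicity of an eigenvalue of $\Sigma_0$ is $o(p)$, then no estimator has vanishing regret, whatever $H$ and $c$ are.*

*Proof.* Part (a) combines the two theorems. In part (b), for any fixed $K$ the eigenspaces can be grouped into $K$ sums of dimension $p/K+o(p)$. Take $K>1+1/\alpha$ and use (2.2). ∎

## 4. The bona fide linear shrinkage estimator

The OLSE of Bodnar, Gupta and Parolya (2014) is $\widehat\Sigma_{OLSE}=\hat\alpha S_n+\hat\beta\Sigma_0$, where
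$$\hat\alpha=1-\frac{n^{-1}(\operatorname{tr}S_n)^2\|\Sigma_0\|_F^2}{\|S_n\|_F^2\|\Sigma_0\|_F^2-(\operatorname{tr}S_n\Sigma_0)^2},\qquad \hat\beta=\frac{\operatorname{tr}S_n\Sigma_0}{\|\Sigma_0\|_F^2}(1-\hat\alpha).$$
It is unchanged when $\Sigma_0$ is rescaled. Under (A1)–(A3), second moment calculations for Wishart and Haar matrices show that
$$\tau(S_n)-\tau(\Sigma_0),\qquad\tau(S_n\Sigma_0)-\tau(\Sigma_0^2),\qquad\tau(S_n^2)-\tau(\Sigma_0^2)-(\sigma^2+c)\tau(\Sigma_0)^2$$
tend to zero in probability. Therefore
$$(\hat\alpha,\hat\beta)\longrightarrow(\alpha,1-\alpha)\quad\text{in probability},\tag{4.1}$$
so the constant $\alpha$ in (2.2) is the limiting shrinkage intensity.

The target has a Bayesian reading as the mean of an inverse Wishart prior. If this prior has $\nu$ degrees of freedom and $p/(\nu-p)\to\sigma^2$, then the whitened spectrum converges to the inverse Marchenko–Pastur law $H_\sigma$ with mean $1$ and variance $\sigma^2$. Its support has endpoints $(\sqrt{1+\sigma^2}\pm\sigma)^2$. We say that $D$ has an *inverse Wishart spectrum* if $H=H_\sigma$ and the extreme entries of $D$ converge to these endpoints. Almost every sequence of spectra drawn from the prior has this property.

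**Theorem 4.1.** *Assume (A1)–(A3), and let $D$ have an inverse Wishart spectrum. Then $d(\lambda)=\alpha\lambda+1-\alpha$ and $\chi^2=\alpha/(1-\alpha)$. Suppose further that $\Sigma_0$ has exactly $K$ eigenspaces, each of dimension proportional to $p$.*

*(a) If $K\alpha>1$, then $\liminf_n\inf_{\widehat\Sigma}\operatorname{Reg}_n(\widehat\Sigma)>0$.*

*(b) There is $\alpha_0(c)>0$ such that, if $K\alpha\le1$ and $\alpha\le\alpha_0(c)$, then*
$$\|\widehat\Sigma_{OLSE}-\Sigma_n\|_2^2-R_G(\Sigma_n)\longrightarrow0\quad\text{in probability}.\tag{4.2}$$

*In particular, for $K\ge1/\alpha_0(c)$, (4.2) holds if and only if $K\alpha\le1$.*

It is classical that linear shrinkage is the Bayes rule under this prior. Part (b) says more: linear shrinkage matches an estimator that knows $\Sigma_n$ up to the symmetry of the target. By (4.1), the side of the threshold can be read off from $K\hat\alpha$ whenever $K\alpha\ne1$.

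**Corollary 4.1.** *Assume (A1) and (A2). Suppose that every eigenspace of $\Sigma_0$ has dimension at most $(1-\epsilon)p$, for a fixed $\epsilon>0$. Then there is a compact interval $I\subset(0,\infty)$ such that*
$$\liminf_{n\to\infty}\ \inf_{\widehat\Sigma}\ \sup_{\operatorname{spec}\Sigma\subset I}\{R(\widehat\Sigma,\Sigma)-R_G(\Sigma)\}>0 .$$

*Proof.* The eigenspaces can be grouped into two sums, each of dimension at least $\min(\epsilon,1/3)p$. Take an inverse Wishart spectrum with $\sigma^2>c$. Then $\chi^2>1$, and Theorem 3.1 applies with $K=2$. ∎

## 5. Summary

For Gaussian data and a covariance matrix that deviates isotropically from the target in whitened coordinates, the best equivariant estimator cannot be matched when $(K-1)\chi^2>1$. Under the small-dispersion condition (A4), it can be matched in all remaining cases, including equality. For the inverse Wishart spectrum and large $K$, the OLSE matches it exactly when its limiting intensity is at most $1/K$.

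We have not determined what happens below the threshold when (A4) fails. For the inverse Wishart spectrum and small $K$, this leaves open the range $\alpha_0(c)<\alpha\le1/K$. The constants $\varepsilon_c$ and $\alpha_0(c)$ are not evaluated, and non-Gaussian data are not treated.

## 6. Appendix

The group $G$ commutes with $\Sigma_0^{1/2}$. By (A2), whitening the data and the estimator changes each term in (3.1) by at most a constant factor. In the proofs of Theorems 3.1 and 3.2 we therefore write $Y$ and $S$ for the whitened data and their sample covariance matrix, and put
$$\Sigma=UDU^\top,\qquad\widehat\Sigma=E(\Sigma\mid Y),\qquad\widehat\Sigma_G=E(\Sigma\mid Y,[\Sigma]_G).$$
We study
$$\operatorname{gap}(G)=E\|\widehat\Sigma_G-\widehat\Sigma\|_2^2=E\|\widehat\Sigma_G\|_2^2-E\|\widehat\Sigma\|_2^2 .$$
Passing to a subgroup can only increase the gap. Constants $C$ do not depend on $n$.

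### Proof of Theorem 3.1

We may enlarge $G$ to $O(V_1)\times\dots\times O(V_K)$. It suffices to bound the gap from below along any subsequence on which the ratios $\dim V_a/p$ converge. We first construct a statistic that is correlated with the residual $\Delta=\Sigma-\widehat\Sigma$, using an arbitrarily weak hint about the unknown rotation. Then we remove the hint.

*Step 1. The residual.* We have $\|\Delta\|\le C$ and $\tau(\Delta)=0$. By equivariance $\widehat\Sigma$ commutes with $S$, so $\|S\Sigma-\Sigma S\|_2\le2\|S\|\|\Delta\|_2$. Wick's formula gives
$$\|S\Sigma-\Sigma S\|_2^2\to2c(h_1h_3-h_2^2)>0\quad\text{in probability},\qquad h_k=\int t^k\,dH .$$
Hence there is $\rho_0>0$ such that, for large $n$,
$$E\tau(\Delta\Sigma)=E\|\Delta\|_2^2\ge\rho_0.\tag{6.1}$$

*Step 2. Amplification.* Let $S_2$ be the sample covariance matrix of the last $\lfloor\vartheta n\rfloor$ observations, and $S_1$ that of the others. In this proof, $g_i$ and $\theta_{ij}$ refer to $S_1$, that is, to the ratio $c/(1-\vartheta)$. Each $\theta_{ij}$ is continuous in this ratio. So we can fix $J$ and $\vartheta>0$ with
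$$\varrho:=(K-1)\chi_J^2>1,\qquad\chi_J^2=\sum_{1\le i,j\le J}\theta_{ij}^2 .$$
Let $I,q_1,\dots,q_{K-1}$ be a $\tau$-orthonormal basis of the span of the projections onto the $V_a$. Define
$$\Phi_1(y)=\sum_{1\le i,j\le J}\theta_{ij}\,g_i(S_1)\,y\,f_j(\Sigma),\qquad\Phi_2(y)=\sum_{l=1}^{K-1}q_l\,y\,q_l,\qquad\Psi=\Phi_2\circ\Phi_1 .$$
Let $Z$ be an independent $p\times p$ matrix with i.i.d. $N(0,1/p)$ entries. For $\gamma>0$ and $\ell\ge1$, put
$$M_\ell=\varrho^{-\ell}\,\Psi^\ell(I+\gamma^{-1/2}Z).$$

The law of $(S_1,\Sigma,\Delta)$ is invariant under simultaneous orthogonal conjugation. Condition on the orbit of this triple, and pass to a subsequence on which its joint moments converge. Then the triple, the family $(q_l)$ and $Z$ are asymptotically free (Collins and Śniady (2006)). Denote the limits by $(\mathbf s,\mathbf x,\mathbf d)$, $(q_l)$ and $\mathbf z$, and the algebras they generate by $\mathcal A_1,\mathcal A_2,\mathcal A_3$. The law of $(\mathbf s,\mathbf x)$ is nonrandom, and $\mathbf z$ is circular. The spectral norms of all these matrices have bounded moments, so conclusions that hold for every such limit pass to expectations.

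A *reduced word* is a nonempty product of centered elements in which neighbouring factors come from different algebras. It has trace zero. If $y$ is a combination of reduced words with neither end in $\mathcal A_1$, freeness and orthonormality give $\|\Phi_1y\|_2^2=\chi_J^2\|y\|_2^2$. Likewise, $\|\Phi_2y\|_2^2=(K-1)\|y\|_2^2$ if neither end lies in $\mathcal A_2$.

Now $\Phi_1(1)\in\mathcal A_1$ has trace $\chi_J^2$, and $\Phi_2(1)\in\mathcal A_2$ has trace $K-1$. Consequently $\Psi(1)=\varrho+y_0$, where $y_0$ is a combination of reduced words with both ends in $\mathcal A_2$. The limit of $M_\ell$ is therefore
$$\mathbf m_\ell=1+\sum_{k=0}^{\ell-1}\varrho^{-1-k}\Psi^k(y_0)+\gamma^{-1/2}\varrho^{-\ell}\Psi^\ell(\mathbf z),$$
where $\|\Psi^k(y_0)\|_2=\varrho^{k/2}\|y_0\|_2$ and $\|\Psi^\ell(\mathbf z)\|_2=\varrho^{\ell/2}$. Since $\varrho>1$, the sequence $\mathbf m_\ell$ converges in $L^2$ to an element $\mathbf m$ that **does not depend on $\gamma$**.

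The element $\mathbf m_\ell-1$ is a combination of reduced words with both ends in $\mathcal A_2$. Both $\mathbf d$ and $\mathbf x-1$ are centered elements of $\mathcal A_1$. Hence every term containing $\mathbf m_\ell-1$ or its adjoint vanishes in the expansion of the following trace, and
$$\tau\big(\mathbf d\,\mathbf m_\ell(\mathbf x-1)\mathbf m_\ell^*\big)=\tau(\mathbf d\,\mathbf x).\tag{6.2}$$

*Step 3. Truncation.* Let $[M]_R$ be $M$ with its singular values truncated at $R$. This is the nearest point to $M$, in $\|\cdot\|_2$, in the spectral norm ball of radius $R$. Put
$$N=[M_\ell]_R(\Sigma-I)[M_\ell]_R^\top .$$
Replacing $[M_\ell]_R$ by $M_\ell$ changes $\tau(\Delta N)$ by at most $C\|M_\ell\|_2\|M_\ell-[M_\ell]_R\|_2$. As $n\to\infty$ and then $\ell\to\infty$, this bound tends to $C\|\mathbf m\|_2\|\mathbf m-[\mathbf m]_R\|_2$. Fix $R$, independently of $\gamma$, so that the last quantity is below $\rho_0/4$. By (6.1) and (6.2), for every $\gamma>0$ there is $\ell$ such that
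$$\liminf_nE\tau(\Delta N)\ge\rho_0/2.\tag{6.3}$$
Moreover $\|N\|\le C_0$, where $C_0$ does not depend on $\gamma$ or $\ell$.

*Step 4. Removal of the hint.* Let $O$ be an independent Haar element of $G$, and put $\Sigma'=O^\top\Sigma O$. Then $E(\Sigma\mid Y,\Sigma')=\widehat\Sigma_G$. Define $\Psi'$ as $\Psi$, with $\Sigma'$ in place of $\Sigma$. For $x\in\mathbb R^{p\times p}$ let
$$M'_x=\gamma^{-1/2}\varrho^{-\ell}\Psi'^{\,\ell}(x),\qquad N_x=[M'_x]_R(\Sigma'-I)[M'_x]_R^\top .$$
The matrix $N_x$ depends only on $(S_1,\Sigma',x)$, and $\|N_x\|\le C_0$. Since $O$ commutes with the $q_l$, we have $\Psi'(yO)=\Psi(y)O$. Thus $N_x=N$ for $x=(\sqrt\gamma I+Z)O$.

Given $O$, this $x$ has the law $\mathbb Q_O$ of $\sqrt\gamma O+Z$. If $\mathbb Q$ is the law of $Z$, then $\operatorname{KL}(\mathbb Q_O\|\mathbb Q)=\gamma p^2/2$. Put
$$T(x)=\tau\big(N_x(S_2-\widehat\Sigma)\big),\qquad e(x)=\tau\big(N_x(S_2-\Sigma)\big),$$
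so that $T(x)-e(x)=\tau(N_x\Delta)$. Given $(\Sigma,O,S_1)$, the variable $e(x)$ is a centered Gaussian quadratic form, and
$$E\exp\{tp^2e(x)\}\le\exp(C_1t^2p^2),\qquad0<t\le t_1 .$$
Here $C_1$ and $t_1$ do not depend on $x$, $\gamma$ or $\ell$.

Define the probability measure $\widehat{\mathbb Q}(dx)\propto\exp\{tp^2T(x)\}\,\mathbb Q(dx)$, and let $\widehat N=\int N_x\,d\widehat{\mathbb Q}$. This matrix is a function of $(Y,\Sigma')$. Write $k=\operatorname{KL}(\widehat{\mathbb Q}\|\mathbb Q)/(tp^2)$. The Gibbs variational principle, applied to $T$ and then to $e$, gives
$$\int T\,d\widehat{\mathbb Q}-k\ \ge\ \int T\,d\mathbb Q_O-\frac{\gamma}{2t},\qquad E\Big(\int e\,d\widehat{\mathbb Q}-k\Big)\le C_1t .$$
Subtract these inequalities and use $E\int e\,d\mathbb Q_O=0$ to obtain
$$E\tau(\widehat N\Delta)\ge E\tau(N\Delta)-\frac\gamma{2t}-C_1t .$$
Take $t=\sqrt\gamma$ with $\gamma$ small. By (6.3), $\liminf_nE\tau(\widehat N\Delta)\ge\rho_0/4$. On the other hand,
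$$E\tau(\widehat N\Delta)=E\tau\big(\widehat N(\widehat\Sigma_G-\widehat\Sigma)\big)\le C_0\operatorname{gap}(G)^{1/2}.$$
Together with (3.1), this proves the theorem. ∎

### Two lemmas for Theorem 3.2

Consider words in matrices $U_1,\dots,U_k\in SO(p)$, their transposes, and finitely many nonrandom letters. The nonrandom letters have norm at most one and form a set closed under transposition. The *degree* of a word is the number of its letters $U_l$ or $U_l^\top$. Fix words $P_1,\dots,P_s$, and let $\mathbb P_t$ have density proportional to $\exp(p\sum_it_i\operatorname{tr}P_i)$ with respect to Haar measure.

The first lemma follows the method of Collins, Guionnet and Maurel-Segala (2009). We prove it because we need the dependence on the moments of the nonrandom letters.

**Lemma 6.1.** *There are $t_0,C>0$, depending only on the words $P_i$, such that the following holds for real $|t_i|\le t_0$ and large $p$.*

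*(a) If $f$ is $1$-Lipschitz for the Frobenius norm, then $\mathbb P_t(|f-Ef|>x)\le2e^{-px^2/C}$.*

*(b) Let $\mu$ assign a complex number of modulus at most one to each word of degree zero. For every word $w$ there is a function $\Phi_w(t,\mu)$, bounded by $C^{\deg w}$, which is a uniform limit of polynomials in $(t,\mu)$ on the complex polydisc $|t_i|\le2t_0$, $|\mu|\le1$. If the normalized traces of the words of degree zero converge to $\mu$, and $t^{(p)}\to t$, then under $\mathbb P_{t^{(p)}}$*
$$E\tau(w)\to\Phi_w(t,\mu),\qquad\operatorname{Cov}(\operatorname{tr}w,\operatorname{tr}P_i)\to\partial_{t_i}\Phi_w(t,\mu).$$

*Proof.* The Ricci curvature of $SO(p)^k$ is $(p-2)/4$, and the Hessian of the exponent has norm at most $Cp\max|t_i|$. Part (a) follows from the Bakry–Émery criterion (Anderson, Guionnet and Zeitouni (2010), Section 4.4). Note that $\operatorname{tr}w$ is $\sqrt p\,\deg w$-Lipschitz.

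For (b), rotate each word $w$ of degree $j\ge1$ cyclically so that it begins with some $U=U_l$ or ends with some $U^\top$. Integrate the entry $w_{ab}$ by parts along $U\mapsto e^{\epsilon E}U$, with $E=e_ae_b^\top-e_be_a^\top$, and sum over $a,b$. Since $\sum_{a,b}(xEy)_{ab}=\operatorname{tr}x\operatorname{tr}y-\operatorname{tr}(xy^\top)$, we get
$$E\Big[\sum_{w=w'Uw''}\tau(w')\tau(Uw'')-\sum_{w=w'U^\top w''}\tau(w'U^\top)\tau(w'')+\sum_it_i\,\tau\big(w(\mathcal DP_i-(\mathcal DP_i)^\top)\big)\Big]=\frac{E\,\mathrm{rem}}p.\tag{6.4}$$
Here $\mathcal DP=\sum_{P=P'UP''}UP''P'-\sum_{P=P'U^\top P''}P''P'U^\top$, and $\mathrm{rem}$ is a signed sum of at most $j$ normalized traces of words.

One term of (6.4) is $\pm\tau(w)$. In a factor that begins with $U$ and ends with $U^\top$, cancel these two letters. By (a), expectations of products factorize asymptotically. So every limit point $x(w)$ of $E\tau(w)$ solves a system
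$$x(w)=\sum\pm x(w')x(w'')+\sum\pm t_i\,x(w'''),\tag{6.5}$$
with $x=\mu$ in degree zero. The first sum has at most one term with degrees $(h,j-h)$ for each $1\le h\le j-1$, and at most one with degrees $(h,j-2-h)$ for each $0\le h\le j-2$. The second sum has a bounded number of terms, of degree at most $j+\max_i\deg P_i$.

Put $c_0=1$ and $c_j=R^j/(128j^2)$ for $j\ge1$. For a large absolute constant $R$, this sequence is increasing and
$$\sum_{h=1}^{j-1}c_hc_{j-h}\le c_j/8,\qquad\sum_{h=0}^{j-2}c_hc_{j-2-h}\le c_j/8 .$$
For small $t_0$, the second sum in (6.5) is also at most $c_j/8$ on the set $\{|x(w)|\le c_{\deg w}\}$. Thus the right side of (6.5) maps this set into itself. It is a $5/8$-contraction for the norm $\sup_w|x(w)|/c_{\deg w}$.

Let $\Phi$ be the fixed point. It is a uniform limit of iterates, which are polynomials in $(t,\mu)$. Every limit point of $E\tau(w)$ lies in the set, so it equals $\Phi_w$.

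Finally, $\partial_{t_i}E\tau(w)=\operatorname{Cov}(\operatorname{tr}w,\operatorname{tr}P_i)$, and this is $O(\deg w)$ by (a). Differentiate (6.4) in $t_i$. By (a), the third centered moments of unnormalized traces are bounded, so the products obey the Leibniz rule up to $O(1/p)$. Hence every limit point of the covariances solves the linearization of (6.5). By the contraction property, its only solution of finite norm is $\partial_{t_i}\Phi$. ∎

For an orthogonal matrix $O$ write $m_k=\tau(O^k)$, $m=(m_k)$ and $\|m\|_+^2=\sum_{k\ge2}2^{-k}m_k^2$.

**Lemma 6.2.** *Let $G^0\subset SO(p)$ be a block diagonal product of at most $K$ special orthogonal groups. Then, uniformly in the block sizes,*
$$\int_{G^0}\exp\Big\{\frac{p^2}{2K}\big(m_1^2+\|m\|_+^2\big)\Big\}\,dO\le e^{o(p^2)} .$$

*Proof.* Let $0<u<1$. For $|\zeta|=1$ we have $|1-\zeta|\le u^{-1/2}|1-u\zeta|$. So the Weyl density of $SO(N)$, relative to Haar measure on its maximal torus, is at most $u^{-N^2/4}(1-u)^{-N}\det(1-u\operatorname{Ad}O)$. Also
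$$\log\det(1-u\operatorname{Ad}O)=-\sum_{k\ge1}\frac{u^k}{2k}\big\{(\operatorname{tr}O^k)^2-\operatorname{tr}O^{2k}\big\}.$$
It follows that
$$\int_{SO(N)}\exp\Big\{\sum_{k\ge1}\frac{u^k}{2k}(\operatorname{tr}O^k)^2\Big\}dO\le u^{-N^2/4}(1-u)^{-2N}.$$
Multiply these bounds over the blocks $O_a$, and use $(\operatorname{tr}O^k)^2\le K\sum_a(\operatorname{tr}O_a^k)^2$. For $u\ge0.9$ we have $u^k/k\ge2^{-k}$, and $um_1^2\ge m_1^2-(1-u)$. Let $p\to\infty$ and then $u\to1$. ∎

### Proof of Theorem 3.2

We replace $G$ by its identity component $G^0$. The idea is to compare $\Sigma$ with a second draw $O\Sigma O^\top$ from the posterior of the oracle, and to show that $m(O)\to0$.

*Step 1. A matrix model.* Write $S=V\Lambda V^\top$, with $\Lambda=\operatorname{diag}(\lambda_i)$. Assumption (A4) implies $r\le\varepsilon_c\le1/2$. Almost surely, the spectral distribution of $\Lambda$ tends to $F$, and eventually $\|\Lambda\|\le a:=2(1+\sqrt c)^2$. We condition on such a sequence and integrate over $\Lambda$ at the end, by dominated convergence. Put
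$$A_0=\frac{\tau(D^{-1})I-D^{-1}}{3r},\qquad B_0=\frac{\Lambda-\tau(\Lambda)I}{a},\qquad A=UA_0U^\top,\qquad B=VB_0V^\top .$$
These matrices have trace zero and norm at most one. The Gaussian likelihood shows that, given $\Lambda$, we may take $(U,V)\in SO(p)^2$ with Haar density
$$L(U,V)=Z_{b_n}^{-1}\exp(b_np\operatorname{tr}AB),\qquad b_n=\frac{3ran}{2p}\to b_*=\frac{3ra}{2c}.$$
Here $Z_b=E_0\exp(bp\operatorname{tr}AB)$, and $E_0$ is the Haar expectation in $(U,V)$.

Let $v=\lim\tau(A_0^2)\tau(B_0^2)\le1$. We have $\operatorname{Var}_H(1/t)\ge(4/9)^2\sigma^2$ and $\operatorname{Var}_F(\lambda)\ge c$. Hence $b_*/v$ is at most $r^3/\sigma^2$ times a constant depending only on $c$. We choose $\varepsilon_c$ so that
$$b_*\le\epsilon_0v,\tag{6.6}$$
where $\epsilon_0$ is a sufficiently small absolute constant. In the rest of this proof, $C$ and the constants in $O(\cdot)$ are absolute.

*Step 2. The integral for two replicas.* For $O\in SO(p)$ let
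$$\mathcal Z_b(O)=E_0\exp\{bp\operatorname{tr}B(A+OAO^\top)\}.$$
Apply Lemma 6.1 with the nonrandom letters $A_0$, $B_0$, $O/4$ and $O^\top/4$. Regard $A_0$, $B_0$ and $O$ as acting on three different copies of $\mathbb R^p$, with $U$ and $V$ mapping the first two to the third. The recursion (6.5) preserves closed compositions of these maps. So the only words of degree zero that occur involve $A_0$ alone, $B_0$ alone, or $O^{\pm1}$ alone.

Give $O$ weight $1$ and $O^\top$ weight $-1$. The words in the exponent and their transposes have weight zero, so (6.5) preserves total weight. Integrating in $b$ and using compactness, we obtain
$$p^{-2}\log\mathcal Z_b(O)=\varphi(b,m(O))+o(1),$$
uniformly in $O$ and in small real $b$. The function $\varphi$ is a bounded uniform limit of polynomials in $b$ and $(m_k)_{k\ne0}$ on a polydisc $|b|\le b_0$, $|m_k|\le4^{|k|}$. Only monomials $b^jm_{k_1}\cdots m_{k_h}$ with $\sum k_i=0$ occur. By Cauchy's inequalities, their coefficients are at most $Cb_0^{-j}4^{-\sum|k_i|}$. We evaluate $\varphi$ only at limits of moment sequences, for which $m_{-k}=m_k\in[-1,1]$.

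The traceless symmetric matrices form an irreducible representation of $SO(p)$ with character $\{(\operatorname{tr}O)^2+\operatorname{tr}O^2\}/2-1$. Schur orthogonality gives
$$\operatorname{Var}_0\big(\operatorname{tr}B(A+OAO^\top)\big)=4v(1+m_1^2)+o(1).$$
The mean is zero. By Lemma 6.1(b), the terms of $\varphi$ with $j\le2$ therefore add up to $2vb^2(1+m_1^2)$.

Now consider $j\ge3$. Apart from $1$ and $m_1m_{-1}$, each monomial in $m$ is of one of three kinds:

- It is a higher power of $m_1m_{-1}$.
- It has exactly one factor with $|k|\ge2$, and then at least two factors $m_{\pm1}$.
- It has at least two factors with $|k|\ge2$.

By the coefficient bound, the three kinds contribute at most $C|b|^3$ times $m_1^4$, $m_1^2\|m\|_+$ and $\|m\|_+^2$, respectively. Thus
$$\varphi(b,m)=\varphi(b,0)+\tfrac12\kappa(b)m_1^2+O\big(|b|^3(m_1^4+\|m\|_+^2)\big),\tag{6.7}$$
where $\kappa$ is holomorphic and $\kappa(b)=4vb^2+O(|b|^3)$.

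Let $\varphi_0(b)=\lim p^{-2}\log Z_b$, which exists by Lemma 6.1. We have $\int_{SO(p)}\mathcal Z_b(O)\,dO=Z_b^2$. Lemma 6.2 with $K=1$ and (6.7) give $2\varphi_0(b)\le\varphi(b,0)$. The same lemma shows that $m(O)\to0$ in Haar probability, which gives the reverse inequality. Hence
$$\varphi(b,0)=2\varphi_0(b),\qquad\varphi_0''(b)=2v+O(|b|).\tag{6.8}$$

*Step 3. Regularity of the overlaps.* The matrix $W=V^\top U$ is independent of $V$ and has density proportional to $\exp(b_np\operatorname{tr}B_0WA_0W^\top)$. Its law is invariant under multiplication on either side by diagonal sign matrices of determinant one. Put $\Theta_{ij}=pEW_{ij}^2$. Since $EW_{ij}=0$, Lemma 6.1(a) gives $\Theta_{ij}\le C$.

For $h\in[-1,1]^p$ let $X_h=W\operatorname{diag}(h)W^\top$, and let $X=WA_0W^\top$. For $i\ne k$, integration by parts along rotations in the $(i,k)$ plane gives
$$E\{(X_h)_{ii}-(X_h)_{kk}\}=2b_np\,\{(B_0)_{ii}-(B_0)_{kk}\}\,E\{(X_h)_{ik}X_{ik}\}.$$
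The two off-diagonal entries are centered, and by Lemma 6.1(a) their variances are at most $C/p$. Maximizing over $h$, and arguing in the same way for columns, we find
$$\frac1p\sum_j|\Theta_{ij}-\Theta_{kj}|\le C|\lambda_i-\lambda_k|,\qquad\frac1p\sum_i|\Theta_{ij}-\Theta_{il}|\le\frac Cr|t_j-t_l|.\tag{6.9}$$

By Lemma 6.1(b), the measures $p^{-2}\sum\Theta_{ij}\delta_{(\lambda_i,t_j)}$ have a limit that is the same for almost every sequence $\Lambda$. Averaging over $\Lambda$ identifies it as $\omega$. In particular, $\omega$ has a bounded density $\Theta$.

Partition both spectra into intervals of length at most $\eta$ whose endpoints are not atoms. Let $\bar\Theta_{ij}$ be the averages of $\Theta_{ij}$ over the resulting rectangles. Boundedness and (6.9) give $p^{-2}\sum(\Theta_{ij}-\bar\Theta_{ij})^2\le C\eta/r$. Weak convergence and Jensen's inequality give $\limsup p^{-2}\sum\bar\Theta_{ij}^2\le\iint\Theta^2\,dF\,dH$. Letting $\eta\to0$,
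$$\limsup_n\,p^{-2}\sum_{i,j}\Theta_{ij}^2\le1+\chi^2.\tag{6.10}$$

Moreover, $\widehat\Sigma=V\operatorname{diag}(d_i)V^\top$ with $d_i=p^{-1}\sum_j\Theta_{ij}t_j$. By (6.9), the maps $\lambda_i\mapsto d_i$ extend to uniformly bounded and uniformly Lipschitz functions. Each of their limit points is a version of $d$, and any two continuous versions agree on the support of $F$. Therefore
$$E\|\widehat\Sigma-d(S)\|_2^2\to0.\tag{6.11}$$

*Step 4. The quadratic coefficient.* Write $\kappa=\kappa(b_*)$. We claim that
$$\kappa\le\frac{\chi^2}{1+\chi^2}\le\frac1K.\tag{6.12}$$
The second inequality is the hypothesis of the theorem. For the first, let
$$\psi_p(t)=p^{-2}\log\int_{SO(p)}Z_{b_n}^{-2}\,\mathcal Z_{b_n}(O)\,e^{pt\operatorname{tr}O}\,dO .$$
Apply Lemma 6.1 to the three random matrices $U,V,O$. It shows that $\psi_p$ converges near zero to an analytic function $\psi$, with $\psi_p'(0)\to\psi'(0)$ and $\psi_p''(0)\to\psi''(0)$.

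At $t=0$, the matrices $W_1=V^\top U$ and $W_2=V^\top OU$ are independent copies of $W$, and $\operatorname{tr}O=\sum_{i,j}(W_1)_{ij}(W_2)_{ij}$. The sign symmetries give
$$\psi_p(0)=\psi_p'(0)=0,\qquad\psi_p''(0)=\sum_{i,j}(EW_{ij}^2)^2 .$$
By (6.10), $\psi''(0)\le1+\chi^2$.

For a lower bound, let $\nu_s$ be the law on $SO(p)$ with density proportional to $e^{ps\operatorname{tr}O}$. By (6.4), its limiting moments satisfy
$$m_k=-\sum_{j=1}^{k-1}m_jm_{k-j}+s(m_{k-1}-m_{k+1}),\qquad m_0=1 .$$
For small $s$, the contraction argument of Lemma 6.1 shows that the only solution with $|m_k|\le1$ is $m_1=s$ and $m_k=0$ for $k\ge2$. This is the solution of Gross and Witten (1980). It follows that $p^{-2}\operatorname{KL}(\nu_s\|\text{Haar})\to s^2/2$.

The variational principle with trial measure $\nu_s$, together with (6.7) and (6.8), yields
$$\psi(t)\ge ts-\tfrac12(1-\kappa)s^2-Cs^4 .$$
Taking $s=t/(1-\kappa)$ gives $\psi''(0)\ge1/(1-\kappa)$. This proves (6.12).

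*Step 5. A truncated second moment.* Fix $\eta>0$ and let $\mathcal E=\{\tau(AB)\le\varphi_0'(b_*)+\eta\}$. By Lemma 6.1, this event has probability tending to one under $L$. A superscript $O$ will mean that $U$ is replaced by $OU$.

For $0\le b\le b_*$, on $\mathcal E$ we can lower the coupling from $b_*$ to $b$ at the cost of a factor $\exp\{p^2(b_*-b)(\varphi_0'(b_*)+\eta)\}$. By (6.8), uniformly in $O$ and $b$,
$$\frac1{p^2}\log E_0\big[LL^O1_{\mathcal E}1_{\mathcal E^O}\big]\le\{\varphi(b,m)-\varphi(b,0)\}+2\{\varphi_0(b)-\varphi_0(b_*)+(b_*-b)\varphi_0'(b_*)\}+2\eta+o(1).$$
Choose $b=b_*(1-m_1^2/2)$. The middle term is then $\{\tfrac12vb_*^2+O(b_*^3)\}m_1^4$, while
$$\kappa-\kappa(b)\ge(3vb_*^2-Cb_*^3)\,m_1^2 .$$
By (6.6) and (6.7), the right side of the bound is at most
$$\tfrac12\kappa m_1^2-\tfrac12vb_*^2m_1^4+Cb_*^3\|m\|_+^2+2\eta+o(1).$$
By (6.6) and (6.12), $Cb_*^3\le\kappa/4\le1/(4K)$. With $\delta=\min\{vb_*^2/2,\,1/(4K)\}$ we conclude that
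$$\frac1{p^2}\log E_0\big[LL^O1_{\mathcal E}1_{\mathcal E^O}\big]\le\frac{m_1^2+\|m\|_+^2}{2K}-\delta\big(m_1^4+\|m\|_+^2\big)+2\eta+o(1).\tag{6.13}$$

*Step 6. Conclusion.* Let $\bar L=\int_{G^0}L^O\,dO$. Give $(U,V,O)\in SO(p)^2\times G^0$ the Haar density $LL^O/\bar L$, and call this law $P^{(2)}$. Under it, both $(U,V)$ and $(OU,V)$ have density $L$. Given $(U,V)$, the matrix $O\Sigma O^\top$ is a draw from the posterior given $S$ and $[\Sigma]_{G^0}$. Hence
$$E\big(\|\widehat\Sigma_{G^0}\|_2^2\mid\Lambda\big)=E^{(2)}\tau(\Sigma O\Sigma O^\top).\tag{6.14}$$
Since $\bar L$ is $G^0$-invariant,
$$P^{(2)}(\bar L<e^{-\eta p^2})=E_0\big[\bar L\,1\{\bar L<e^{-\eta p^2}\}\big]\le e^{-\eta p^2}.$$
Therefore every event $\mathcal F$ satisfies
$$P^{(2)}(\mathcal F)\le o(1)+e^{\eta p^2}\int_{G^0}E_0\big[LL^O1_{\mathcal E}1_{\mathcal E^O}1_{\mathcal F}\big]\,dO.\tag{6.15}$$

First take $\mathcal F=\{m_1^4+\|m\|_+^2>\epsilon\}$ and $\eta<\delta\epsilon/3$. Then (6.13) and Lemma 6.2 give $P^{(2)}(\mathcal F)\to0$.

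Next, let $Q_O$ be the law of $(U,V)$ with density proportional to $LL^O$. Apply Lemma 6.1, with $D/2$ as a further letter. The $Q_O$-mean of $\tau(\Sigma O\Sigma O^\top)$ is $\Xi(m(O))+o(1)$, uniformly in $O$, for a continuous function $\Xi$ that does not depend on $G^0$. A deviation of size $x$ from this mean has $Q_O$-probability at most $2e^{-p^2x^2/C}$.

On the set $\{m_1^4+\|m\|_+^2\le\epsilon\}$, (6.7) and (6.8) give $E_0LL^O\le\exp\{p^2(C\sqrt\epsilon+o(1))\}$. Apply (6.15) to
$$\mathcal F=\big\{m_1^4+\|m\|_+^2\le\epsilon,\ \ |\tau(\Sigma O\Sigma O^\top)-\Xi(0)|>x\big\},$$
with $\epsilon$ and $\eta$ small in terms of $x$. Again $P^{(2)}(\mathcal F)\to0$.

Thus $\tau(\Sigma O\Sigma O^\top)\to\Xi(0)$ in probability, and by (6.14), $E\|\widehat\Sigma_{G^0}\|_2^2\to\Xi(0)$. The same argument applies to $G^0=SO(p)$, for which $\widehat\Sigma_{G^0}=\widehat\Sigma$. Hence $\operatorname{gap}(G^0)\to0$.

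With (3.1) and (6.11), this gives $\operatorname{Reg}_n(\widehat\Sigma_d)\to0$. Finally, $\widehat\Sigma_d$ is $G$-equivariant, so $R(\widehat\Sigma_d,\Sigma_n)-R_G(\Sigma_n)\ge0$. The last assertion follows from Markov's inequality. ∎

### Proof of Theorem 4.1

Let $\mathbf x\ge0$ and $\mathbf w$ be free, with $\tau(\mathbf w)=1$. The conditional expectation of $(\mathbf x^{1/2}\mathbf w\mathbf x^{1/2})^j$ given $\mathbf x$ is a monic polynomial of degree $j$ in $\mathbf x$. Indeed, in the moment–cumulant formula, degree $j$ arises only from the partition of the letters $\mathbf w$ into singletons (Nica and Speicher (2006), Lecture 14). For $(\lambda,t)\sim\omega$, it follows that $E(\lambda^j\mid t)$ is a monic polynomial of degree $j$ in $t$.

The measure $\omega$ depends only on $H$ and $c$. We may therefore compute it under the inverse Wishart prior with mean $I$ and $\nu$ degrees of freedom. By conjugacy, $(S,\Sigma)$ has the law of $(S,M^{1/2}W'M^{1/2})$, where
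$$M=\frac{nS+(\nu-p-1)I}{n+\nu-p-1}$$
and $W'$ is an independent inverse Wishart matrix with mean $I$. Since $n/(n+\nu-p-1)\to\alpha$, the first paragraph shows that $E(t^j\mid\lambda)$ is a monic polynomial of degree $j$ in $\alpha\lambda+1-\alpha$. For $j=1$ this polynomial has no constant term, so $d(\lambda)=\alpha\lambda+1-\alpha$.

The two polynomial regressions imply $\theta_{ij}=0$ for $i\ne j$. Thus $E(g_j\mid t)=\theta_{jj}f_j$ and $E(f_j\mid\lambda)=\theta_{jj}g_j$. Comparing leading coefficients gives $\theta_{jj}^2=\alpha^j$. Hence $\chi^2=\alpha/(1-\alpha)$, and $(K-1)\chi^2>1$ is equivalent to $K\alpha>1$. Part (a) now follows from Theorem 3.1.

For $\sigma\le1$, the entries of $D$ eventually lie in $[1-5\sigma,1+5\sigma]$. So (A4) holds if $\sigma\le\varepsilon_c/125$, which is a condition of the form $\alpha\le\alpha_0(c)$. Theorem 3.2 then applies to $\widehat\Sigma_d=\alpha S_n+(1-\alpha)\Sigma_0$. By (4.1) and the Gaussian Poincaré inequality,
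$$\|\widehat\Sigma_{OLSE}-\Sigma_n\|_2^2-R(\widehat\Sigma_d,\Sigma_n)\to0\quad\text{in probability}.$$
This proves (b).

The last display holds for every $\alpha$. If $K\alpha>1$, the bounded nonnegative variable $R(\widehat\Sigma_d,\Sigma_n)-R_G(\Sigma_n)$ has mean bounded away from zero by (a), so (4.2) fails. If $K\ge1/\alpha_0(c)$ and $K\alpha\le1$, then $\alpha\le\alpha_0(c)$, so (4.2) holds by (b). ∎
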